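# Minimax Convex Regression by Greedy Linear Model Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression tree with linear fits in its leaves can approximate a curved function to second order. We ask whether a fast greedy algorithm makes use of this ability. We study the PILOT algorithm of Raymaekers, Rousseeuw, Verdonck and Yao, run with a larger BIC penalty and with the linear fits in a node completed before that node is split. Suppose that the predictors are independent and that the regression function is a Lipschitz convex function of $d$ unknown predictors out of $p$. We prove that the unpruned tree has $L^q$ error $\mathcal O((\log(np)/n)^{2/(d+4)})$ for every $1\le q<1+4/d$. This is the minimax rate up to the logarithm. The range of $q$ is sharp: at $q=1+4/d$ the bound holds with a further logarithmic factor, and beyond it the rate is polynomially slower. In particular, the tree is minimax up to logarithms for absolute error in every dimension, and for squared error exactly when $d\le4$. We assume neither additivity, differentiability, sufficient impurity decrease nor balanced splits. The running time is $\mathcal O(np\log^4n)$.

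*Keywords:* Convex regression, Greedy algorithms, Minimax rates, Piecewise linear model, Regression trees.

## 1 Introduction

Regression trees such as CART (Breiman et al., 1984) predict a constant in each leaf, which limits their accuracy. When $d$ predictors matter, an honest tree that averages the responses in its leaves has squared error at least of order $n^{-2/(d+2)}$, even on a linear function (Tan et al., 2022). Linear model trees such as M5 (Quinlan, 1992) use linear fits instead. On a well chosen partition these give the second-order rate $n^{-4/(d+4)}$. But in practice the partition is grown greedily, so it need not be well chosen.

The PILOT algorithm of Raymaekers et al. (2023) is a particularly fast linear model tree. It looks at one predictor at a time, and it stops by a local BIC rule without pruning. Its authors obtained the rate $1/\log n$ for additive functions, following the analysis of CART by Klusowski and Tian (2024), and a polynomial rate for linear functions. Raymaekers et al. (2025) extended this theory to forests. These results show no gain over CART on any nonlinear function.

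For greedy trees with constant leaves, polynomial rates are known under the sufficient impurity decrease (SID) condition (Chi et al., 2022; Mazumder and Wang, 2023). It requires that in every box some split removes a fixed fraction of the variance. Under SID and further structural assumptions, Xu, Cai and Tan (2026) proved that CART stopped at the noise level attains pointwise minimax rates up to logarithms, for smoothness at most one. Minimax rates without such conditions are known for trees that are optimized globally (Donoho, 1997; Chatterjee and Goswami, 2021; Xu, Ghosh and Tan, 2026), which is expensive when there are many predictors.

We consider convex regression functions, which can have interactions of all orders and kinks in all directions. Their minimax squared error is of order $n^{-4/(d+4)}$ (Bronshtein, 1976; Yang and Barron, 1999). Least squares misses this rate when $d\ge5$ (Kur et al., 2024), whereas Kur and Putterman (2022) attain it up to logarithms in time $n^{\mathcal O(d)}$. Hannah and Dunson (2013) proposed a fast greedy partitioning method, and proved its consistency assuming that the cells shrink.

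Three earlier ideas are close to ours. Blanc et al. (2020) used monotonicity to show that greedy decision trees find good splits of Boolean functions. Xu, Chen and Lafferty (2016) showed that univariate fits detect the relevant variables of a convex function, and our Lemma 9 is a quantitative relative of their result. Mirebeau and Cohen (2012) proved that greedy bisection of triangles is asymptotically optimal for smooth strictly convex functions in the absence of noise.

In this paper we determine for which $L^q$ losses a greedy linear model tree attains the second-order rate on all Lipschitz convex functions. To our knowledge this is the first minimax result for such a tree on a nonparametric class. For the version of PILOT in Section 2 we obtain:

- **Optimality:** The rate is minimax up to logarithms for $1\le q\le1+4/d$.
- **Sharpness:** This rate fails for every larger $q$.
- **Adaptivity:** Irrelevant predictors are never used and cost only a logarithm. Predictors that enter linearly do not count towards $d$.
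- **Speed:** The tree stops by itself at polylogarithmic depth.

Section 2 specifies the algorithm, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2 Methodology

We observe $n\ge2$ independent copies of $(X,Y)\in[0,1]^p\times\mathbb R$ and estimate $f(x)=\mathbb E[Y\mid X=x]$.

### 2.1 Models used in the nodes

The algorithm starts at the root with the fit zero. In each node it fits one of the five models of PILOT to the current residuals, by least squares on a single predictor.

| Model | Fit | Degrees of freedom $v$ |
|---|---|---|
| CON | constant | 1 |
| LIN | linear | 2 |
| PCON | two constant pieces | 5 |
| BLIN | two linear pieces, continuous | 5 |
| PLIN | two linear pieces | 7 |

The selected model is added to the current fit. After CON the node becomes a leaf, and after LIN the same node is processed again. The other three models split the node at their pivot. Every pivot that leaves at least $n_{\rm leaf}$ cases on both sides is allowed. The final fit $\hat f$ is affine on each leaf.

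### 2.2 Model selection rule

For a tuning constant $\kappa$ we put
$$\lambda=\frac{\kappa\log(np)}{n},\qquad n_{\rm leaf}=\lceil\kappa^2\log(np)\rceil ,$$
and we assume $n\ge n_{\rm leaf}$. In a node with $t$ cases, a candidate with residual sum of squares RSS receives the score
$$t\log(\mathrm{RSS}/t)+v\,n\lambda .\tag{1}$$
We consider two orders of selection, with ties broken arbitrarily.

- **Original order:** Select the candidate with the lowest score.
- **Boosting first:** If some LIN model scores lower than CON, select the best LIN model. Otherwise select the candidate with the lowest score.

The second order completes the $L^2$ boosting (Bühlmann, 2006) in a node before splitting it. Under either order there are further differences from the published algorithm. Its penalty $\log t$ is replaced by $\kappa\log(np)$, in the spirit of the extended BIC (Chen and Chen, 2008), and $n_{\rm leaf}$ grows logarithmically. We use no maximal depth and no truncation.

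### 2.3 Time complexity

After presorting, one selection in a node with $t$ cases takes $\mathcal O(tp)$ operations (Raymaekers et al., 2023). The total cost therefore depends on the depth and on the number of LIN fits.

**Proposition 1.** *In the setting of Theorem 2 below, with probability at least $1-1/n$ the tree has depth $\mathcal O(\log^3n)$ and each node makes $\mathcal O(\log n)$ LIN fits. The running time is then $\mathcal O(np\log^4n)$.*

## 3 Theoretical results

### 3.1 Convergence rate on convex functions

We work under two conditions.

- **Condition 1:** The predictors are independent, and each has a density on $[0,1]$ between $1/\rho$ and $\rho$. Moreover, $|Y|\le B$ and $\operatorname{Var}(Y\mid X)\ge\sigma^2>0$ almost surely.
- **Condition 2:** There are sets $D\subseteq J\subseteq\{1,\dots,p\}$ with $|D|=d\ge1$ and $|J|\le s$ such that
$$f(x)=g(x_D)+\sum_{j\in J\setminus D}\beta_jx_j ,\tag{2}$$
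where $g$ is convex with Lipschitz constant $A$.

The algorithm is not given $D$, $J$, $d$ or $A$. Concave functions are covered by changing the sign of $Y$. We write $\|\cdot\|_q$ for the $L^q$ norm under the law of $X$, and put $q^*=1+4/d$.

**Theorem 2.** *There is a constant $\kappa_0=\kappa_0(s,\rho,B,\sigma)$ with the following property. Assume Conditions 1 and 2, let $\kappa\ge\kappa_0$, and use boosting first. With probability at least $1-1/n$,*
$$\|\hat f-f\|_q\le C\lambda^{2/(d+4)}\quad(1\le q<q^*),\qquad \|\hat f-f\|_{q^*}\le C\lambda^{2/(d+4)}(\log n)^{2d/q^*},\tag{3}$$
*where $C$ depends only on $s,\rho,B,\sigma,A,\kappa$ and $q$.*

The matching minimax lower bound $n^{-2/(d+4)}$ is standard for all $q\ge1$. It follows from Assouad's lemma by adding bumps of width $h=n^{-1/(d+4)}$ and height $\pm ch^2$ to a strictly convex quadratic.

Theorem 2 cannot be reduced to SID. For $g(x)=(x_1+\dots+x_d-d+\delta)_+$ the variance at the root has order $\delta^{d+2}$, whereas every univariate fit gains $\mathcal O(\delta^{2d+1})$. When $d\ge2$ the fraction removed is thus arbitrarily small, and the tree can stop with a large error hidden in a corner of a leaf.

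The proof has three main steps. First, convexity ensures that univariate fits detect the whole $L^1$ error in a node (Lemma 9). Second, every selected cut, however unbalanced, has curvature near its smaller child. Since the total curvature is finite, this limits the number of leaves of each shape (Lemmas 10 and 11). Third, an error hidden in a corner forces a large curvature in the doubled leaf (Lemma 12). This last inequality produces the exponent $q^*$.

### 3.2 Sharpness

For $a>0$, let $g_0(x)=a|x_1+\dots+x_d-d/2|$ when $d\ge2$. When $d=1$, let $g_0(x)=a(x-1+c_0\lambda^{1/3})_+$ for a sufficiently small constant $c_0>0$.

**Theorem 3.** *Assume Conditions 1 and 2 with $g=g_0$, and let $\kappa\ge\kappa_0$. Under either order, with probability at least $1-1/n$,*
$$\|\hat f-f\|_q\ge c\,\lambda^{(1+1/q)/(d+2)}\qquad(q\ge1),$$
*where $c>0$ does not depend on $n$ or $p$.*

This exponent is smaller than $2/(d+4)$ precisely when $q>q^*$. Taking $q=2$ in both theorems gives the following.

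**Corollary 4.** *Let $p$ grow at most polynomially in $n$. With boosting first, the tree attains the minimax rate $n^{-4/(d+4)}$ for squared error, in probability and up to logarithms, if and only if $d\le4$.*

### 3.3 Uniform convergence on smooth functions

When the curvature is bounded above and below, there is no restriction on the loss, the dimension or the order of selection.

**Theorem 5.** *Assume Conditions 1 and 2 and $\kappa\ge\kappa_0$. Let $g$ be twice continuously differentiable, with all eigenvalues of its Hessian in $[a,A]$ for some $a>0$. Under either order, with probability at least $1-1/n$,*
$$\|\hat f-f\|_\infty\le C\lambda^{2/(d+4)},$$
*where $C$ depends only on $s,\rho,B,\sigma,a,A$ and $\kappa$.*

For polynomial $p$ this is the sup-norm minimax rate for twice differentiable functions, including its logarithm (Stone, 1982).

## 4 Conclusion

On convex functions, univariate greedy fits and a local stopping rule suffice for second-order accuracy. This holds for absolute error in every dimension, and for squared error up to dimension four. In that range, pruning or a global search could improve the worst-case rate by logarithmic factors at most.

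Some questions remain. We proved Theorem 2 only for boosting first. In the original order a large linear trend can attract a split to a predictor with little curvature, and we controlled this effect only in Theorem 5. The proofs also use the independence of the predictors, and our constants, including $\kappa_0$, grow with $s$.

# APPENDIX

## A Preliminary results

### A.1 Notation

We take $D=\{1,\dots,d\}$ and put $\tau=\log(np)/n$, so that $\lambda=\kappa\tau$. The population and empirical measures are $P$ and $P_n$, with $L^2$ norms $\|\cdot\|$ and $\|\cdot\|_n$. Integrals without a stated measure are Lebesgue integrals.

In Appendix A the constants in $\lesssim$ and $\asymp$ depend only on $s,\rho,B,\sigma$, and a subscript indicates dependence on $\kappa$. From Appendix B on they may also depend on $\kappa,A,a,q$. Throughout, $\kappa$ is sufficiently large in terms of $s,\rho,B,\sigma$.

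A box $R$ is a product of intervals that are open on the left and closed on the right. It has sides $h_j(R)$ and volume $|R|$, and $|R|\asymp P(R)$ for all the subboxes of the unit cube that we use. A box that restricts only coordinates in $D$ is identified with a box in $\mathbb R^d$. A *slab* of $R$ along $j$ is a set $R\cap\{x_j\le c\}$ or $R\cap\{x_j>c\}$. A cut divides $R$ into a *short* and a *long* slab according to their widths, with ties broken arbitrarily. For an affine function $u$ of at most $s+1$ coordinates, rescaling gives
$$\sup_R|u|\asymp|R|^{-1/2}\|u1_R\|\asymp|R|^{-1}\int_R|u| .\tag{4}$$

Let $\ell_R$ be the $L^2(P)$ projection of $f$ on the affine functions of $x_J$ on $R$, and put $r_R=f-\ell_R$. By (4), both are $\lesssim1$ in absolute value on $R$. By independence, $r_R$ is $g$ minus an affine function of $x_D$. Its marginal $\bar r_j(x_j)=\mathbb E[r_R\mid X_j=x_j,\,X\in R]$ is convex.

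For a slab $S$ along $j$, let $\Pi_S$ be the $L^2(P)$ projection on the functions $(\alpha+\beta x_j)1_S$. Define
$$\gamma_R(S)=\|\Pi_Sr_R\|=\|\Pi_S\bar r_j\|,\qquad\Gamma_j(R)=\sup_{S\text{ along }j}\gamma_R(S),\qquad\Gamma(R)=\max_j\Gamma_j(R).$$
Then $\gamma_R(R)=0$, and $\Gamma_j(R)=0$ for $j\notin D$.

Let $S$ and $S'$ be the short and long slabs of a cut. For affine $u$ we have $P(r_Ru1_{S'})=-P(r_Ru1_S)$ and $\|u1_S\|\lesssim\|u1_{S'}\|$. Hence
$$\gamma_R(S')\lesssim\gamma_R(S)\lesssim|S|^{1/2}.\tag{5}$$
Also, $|P(r_R1_S)|\le\gamma_R(S)P(S)^{1/2}$ for every slab. Since $\bar r_j$ has mean zero and is negative on an interval, which corresponds to a difference of two slabs,
$$\int_R|\bar r_j|\,dP\le4\Gamma_j(R)P(R)^{1/2}.\tag{6}$$

Finally, extend $g$ to a convex $A$-Lipschitz function on $\mathbb R^d$, and let $\mu_j$ be the nonnegative measure $\partial_j^2g$. It is obtained by integrating, over all lines in direction $j$, the second derivative of $g$ along the line. Each line carries mass at most $2A$, so $\mu_j([-1,2]^d)\le2\cdot3^{d-1}A$.

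### A.2 Concentration of the gains

**Lemma 6.** *With probability at least $1-1/n$ the following holds for all $j\le p$ and $k\in\{0,1,2\}$. If the box $Q$ restricts only coordinates in $J\cup\{j\}$, and $\varphi$ is a polynomial of degree at most two in these coordinates, then*
$$|(P_n-P)(Y^k\varphi1_Q)|\lesssim\sup_Q|\varphi|\,\big(\sqrt{\tau P(Q)}+\tau\big).\tag{7}$$

*Proof.* At most $p(n+1)^{2s+2}$ of these boxes have all their endpoints in $\mathbb Z/n$. On each of them, apply Bernstein's inequality to the monomials in the rescaled coordinates. A union bound and equivalence of norms give (7) for all such grid boxes.

A general $Q$ differs from the largest grid box inside it by a subset of $2s+2$ grid strips of width $1/n$. Each strip has $P$-mass $\lesssim\tau$, and hence $P_n$-mass $\lesssim\tau$ by the case already proved. ∎

All remaining arguments are deterministic and take place on this event. By (7), a box with at least $n_{\rm leaf}$ cases has $P_n(Q)\asymp P(Q)\gtrsim\kappa^2\tau=\kappa\lambda$, and a box with fewer cases has $P(Q)\lesssim\kappa\lambda$.

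Call a cut *admissible* if both of its slabs contain at least $n_{\rm leaf}$ cases. The PLIN fit at an admissible cut has the same RSS as one of the candidates. For a cut that is not admissible, (5) gives
$$\gamma_R(S)+\gamma_R(S')\lesssim\sqrt{\kappa\lambda}.\tag{8}$$

Let $R$ restrict only coordinates in $J$ and contain at least $n_{\rm leaf}$ cases. Let $\ell$ be affine in $x_J$, and let $\hat\sigma^2$ be the mean of $(Y-\ell)^2$ over the cases in $R$. We identify each model, on any predictor and with any admissible cut, with its linear space $V$ of functions supported on $R$. The norms of the projections of the residual on $V$ are
$$\hat\pi(V)=\sup_{0\ne u\in V}\frac{P_n((Y-\ell)u)}{\|u\|_n},\qquad\pi(V)=\sup_{0\ne u\in V}\frac{P((f-\ell)u)}{\|u\|}.$$

**Lemma 7.** *We have $\hat\sigma\asymp1+\sup_R|\ell|$, and*
$$\hat\pi(V)\le2\pi(V)+C\hat\sigma\sqrt\tau,\qquad\pi(V)\le2\hat\pi(V)+C\hat\sigma\sqrt\tau ,$$
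*where $C$ does not depend on $\kappa$.*

*Proof.* Put $H=1+\sup_R|\ell|$. Condition 1 and (4) give $\mathbb E[(Y-\ell)^2\mid X\in R]\asymp H^2$. By (7), $\hat\sigma^2$ differs from this by $\mathcal O(H^2/\kappa)$.

Let $Q$ be a box as in Lemma 6 with at least $n_{\rm leaf}$ cases, and let $u$ be affine in the same coordinates. By (4) and (7),
$$\|u1_Q\|_n^2=(1+\mathcal O(1/\kappa))\,\|u1_Q\|^2.\tag{9}$$
If $Q\subseteq R$, they also give $|(P_n-P)((Y-\ell)u1_Q)|\lesssim H\sqrt\tau\,\|u1_Q\|$. Apply both bounds to the one or two pieces of $V$. ∎

If $V$ is a PLIN model along $j\in J$ with slabs $S$ and $S'$, then
$$\pi(V)^2=\pi(\mathrm{LIN}_j)^2+\gamma_R(S)^2+\gamma_R(S')^2 .\tag{10}$$
To see this, write $f-\ell=r_R+(\ell_R-\ell)$. By independence, the projection of $\ell_R-\ell$ on $V$ lies in $\mathrm{LIN}_j$. The projection of $r_R$ is orthogonal to $\mathrm{LIN}_j$.

### A.3 Consequences of the selection rule

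**Proposition 8.** *Under either order the algorithm terminates, uses only predictors in $J$, and splits only along predictors in $D$. Moreover:*

*(a) Every leaf $R$ has $\Gamma(R)\lesssim_\kappa\sqrt\lambda$ and $\sup_R|\hat f-\ell_R|\lesssim\sqrt{\lambda/|R|}$.*

*(b) If $R$ is split along $j$ with short child $S$, then $\gamma_R(S)\gtrsim_\kappa\Gamma_j(R)\gtrsim\sqrt\lambda$.*

*(c) With boosting first, such a split also satisfies $\Gamma(R)\lesssim_\kappa\Gamma_j(R)$.*

*Proof.* Put $z=n\lambda/t\le1$. If model 1 scores at most as high as model 2 in (1), then $\mathrm{RSS}_1\le e^{(v_2-v_1)z}\mathrm{RSS}_2$. Therefore
$$\mathrm{RSS}_1-\mathrm{RSS}_2\le6z\,\mathrm{RSS}_1,\qquad\text{and}\qquad\mathrm{RSS}_2-\mathrm{RSS}_1\ge\tfrac z2\mathrm{RSS}_2\ \text{ if }v_1>v_2 .\tag{11}$$
All models contain an intercept, so we may center the residuals before each selection. Let $\ell$ be the resulting current fit. Then $\mathrm{RSS}(\mathrm{CON})=t\hat\sigma^2$ and $\mathrm{RSS}(\mathrm{CON})-\mathrm{RSS}(V)=n\hat\pi(V)^2$.

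*Irrelevant predictors.* Suppose that only predictors in $J$ have been used so far. Since $\hat\pi(\mathrm{CON})=0$, Lemma 7 gives $\pi(\mathrm{CON})\lesssim\hat\sigma\sqrt\tau$. A model $V$ on a predictor outside $J$ has $\pi(V)=\pi(\mathrm{CON})$ by independence, so $\hat\pi(V)^2\lesssim\hat\sigma^2\tau$. By (11), a selected model other than CON has $\hat\pi(V)^2\ge\kappa\tau\hat\sigma^2/2$. Thus $V$ is not selected, and the claim follows by induction.

Each LIN fit multiplies the RSS by at most $e^{-z}$, while $\hat\sigma\gtrsim1$ by Lemma 7. Hence the algorithm terminates.

*The end of boosting.* Suppose that no LIN model scores lower than CON. By (11) and Lemma 7, $\pi(\mathrm{LIN}_j)\lesssim\hat\sigma\sqrt\lambda$ for all $j\in J$. The centered coordinates are orthogonal on $R$, so (4) gives
$$\sup_R|\ell-\ell_R|\lesssim\hat\sigma\sqrt{\lambda/|R|}\lesssim\hat\sigma\kappa^{-1/2}.$$
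It follows that $\hat\sigma\lesssim1+\hat\sigma\kappa^{-1/2}$. For large $\kappa$ we obtain
$$\hat\sigma\lesssim1,\qquad\pi(\mathrm{LIN}_j)\lesssim\sqrt\lambda,\qquad\sup_R|\ell-\ell_R|\lesssim\sqrt{\lambda/|R|}.\tag{12}$$

*Part (a).* In a leaf, (12) holds and CON has the lowest score. By (11) and Lemma 7, every admissible PLIN model has $\pi(V)\lesssim\sqrt\lambda$. Now use (10) for admissible cuts and (8) for the others.

*Part (b).* Under either order, a selected split has the lowest score of all candidates. Let $V$ be the PLIN model with the same cut, whose RSS is no larger. We use primes for quantities computed after updating $\ell$ by $\mathrm{LIN}_j$. Apply (11) to compare the selected model with $\mathrm{LIN}_j$, and with any admissible PLIN model $W$ along $j$. This gives
$$\hat\pi'(V)^2\ge\lambda\hat\sigma'^2/2,\qquad\hat\pi'(W)^2\le\hat\pi'(V)^2+6\lambda\hat\sigma'^2\le13\,\hat\pi'(V)^2 .$$
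Since $\hat\pi'(\mathrm{LIN}_j)=0$, we have $\pi'(\mathrm{LIN}_j)\lesssim\hat\sigma'\sqrt\tau$. For large $\kappa$, Lemma 7 with (5) and (10) yields
$$\gamma_R(S)\gtrsim\hat\pi'(V)\gtrsim\hat\sigma'\sqrt\lambda\gtrsim\sqrt\lambda .$$
In particular $j\in D$. Lemma 7 also gives $\pi'(W)\lesssim\gamma_R(S)$, and then (8) and (10) prove (b).

*Part (c).* For an admissible PLIN model $W$ along any predictor, (11) gives $\hat\pi(W)^2\le\hat\pi(V)^2+6\lambda\hat\sigma^2$. By Lemma 7, (8) and (10), under either order
$$\Gamma(R)\lesssim_\kappa\Gamma_j(R)+\pi(\mathrm{LIN}_j)+\hat\sigma\sqrt\lambda .\tag{13}$$
With boosting first, (12) holds at every split. The last two terms are then $\lesssim\sqrt\lambda\lesssim\Gamma_j(R)$. ∎

## B Proof of the convergence rate on convex functions

### B.1 Univariate fits control the absolute error

Let $F_R\ge0$ be $g$ minus a supporting affine function at the center of $R$.

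**Lemma 9.** *We have $\sup_R|F_R-r_R|\lesssim\Gamma(R)|R|^{-1/2}$. Moreover, for every slab $S$ of $R$, including $R$ itself,*
$$\int_SF_R\lesssim\Gamma(R)|S|^{1/2}.$$

*Proof.* Put $b=\Gamma(R)P(R)^{-1/2}$. Rescale $R$ to $[-1,1]^d$, and let $P_R$ be the conditional law there. Write $F=F_R$ and $m=\int F\,dP_R$.

The function $F-r_R$ is the projection of $F$ on the affine functions. As $F\ge0$, its supremum norm is $\lesssim m$. Hence every slab satisfies
$$\int_SF\,dP_R\lesssim bP_R(S)^{1/2}+mP_R(S).\tag{14}$$
It remains to show that $m\lesssim b$.

Let $Q=[-1+\epsilon,1-\epsilon]^d$. Convexity and $F(0)=0$ give $F(x)\le x\cdot\nabla F(x)$ almost everywhere. A convex function $\varphi$ of one variable satisfies, for $0<c<1$,
$$\int_{-c}^cx\varphi'(x)\,dx=\int_0^cx\big(\varphi'(x)-\varphi'(-x)\big)dx\le\varphi''([-c,c]).$$
Applying this on each coordinate line, and then using the lower bound on the densities, we get
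$$\int_QF\le\sum_j(\partial_j^2F)(Q)\lesssim\sum_j\bar r_j''([-1+\epsilon,1-\epsilon])\le C_\epsilon b .$$
The last step uses (6) and the fact that the interior slopes of a convex function are bounded by a multiple of its $L^1$ norm.

The complement of $Q$ is covered by $2d$ slabs of width $\epsilon$. Thus (14) gives $m\le C'_\epsilon b+C\epsilon m$, and we choose $\epsilon$ with $C\epsilon\le1/2$. ∎

### B.2 Selected cuts are close to curvature

Fix a large integer $K$, to be chosen in the next proof. Suppose $R$ is split along $j$. For its short child $S$, let $S^*\supseteq S$ be the slab of $R$ at the same end with width $\min\{Kh_j(S),h_j(R)\}$. For its long child $S$, let $S^*=R$.

**Lemma 10.** *Under either order, both children satisfy*
$$\Gamma_j(R)|S|^{1/2}\lesssim h_j(S)^2\mu_j(S^*).\tag{15}$$
*The short child also satisfies, for every affine $u$ on $\mathbb R^d$,*
$$\sqrt{\lambda|S|}\lesssim\int_{S^*}|g-u| .\tag{16}$$

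*Proof.* Let $S$ be the short child. Let $u$ be an affine function of $x_j$, and put $E=\int_{S^*}|\bar r_j-u|\,dP$. By (4) we have $\|\Pi_S\varphi\|\lesssim|S|^{-1/2}\int_S|\varphi|\,dP$, and likewise on $S^*$. With constants independent of $K$, it follows that
$$\gamma_R(S)\lesssim\|u1_S\|+\frac{E}{|S|^{1/2}}\lesssim\sqrt{\frac{|S|}{|S^*|}}\,\|u1_{S^*}\|+\frac{E}{|S|^{1/2}}\lesssim\sqrt{\frac{|S|}{|S^*|}}\,\gamma_R(S^*)+\frac{E}{|S|^{1/2}}.$$
The first term on the right is zero if $S^*=R$, and at most $K^{-1/2}\Gamma_j(R)$ otherwise. By Proposition 8(b) it can be absorbed into the left side when $K$ is large. Therefore
$$\Gamma_j(R)|S|^{1/2}\lesssim\inf_u\int_{S^*}|\bar r_j-u|\,dP .$$

The marginal of an affine function is affine, so Jensen's inequality and $\Gamma_j(R)\gtrsim\sqrt\lambda$ give (16). A convex $\varphi$ on an interval $I$ is within $|I|^2\varphi''(I)$ of its chord in $L^1(I)$. Taking $u$ to be the chord of $\bar r_j$ gives (15) for the short child.

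Multiplying this last inequality by $(h_j(R)/h_j(S))^{1/2}$ gives $\Gamma_j(R)|R|^{1/2}\lesssim h_j(R)^2\mu_j(R)$. This implies (15) for the long child. ∎

### B.3 The number of leaves of a given shape

The *shape* of a box $R$ is the vector $L$ of powers of two with $L_j/2<h_j(R)\le L_j$ for $j\le d$. Write $|L|=\prod_jL_j$. If disjoint boxes of one shape are dilated by a fixed factor, a comparison of volumes shows that the dilates have bounded overlap.

**Lemma 11.** *With boosting first, the number $N_L$ of leaves of shape $L$ satisfies*
$$N_L\sqrt{\lambda|L|}\lesssim\min_jL_j^2 .$$

*Proof.* Let $N_L(T)$ count the leaves of shape $L$ inside a node $T$. We first show that for every affine $u$,
$$N_L(T)\sqrt{\lambda|L|}\lesssim\sqrt{\lambda|T|}+\int_T|g-u| .\tag{17}$$

From each such leaf, move up the tree as long as the current node is a long child different from $T$. The walk ends at $T$ or at a short child $S$ strictly below $T$. Different leaves have different endpoints, because a leaf is recovered by descending through long children. The endpoint $T$ accounts for the first term in (17).

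Any other endpoint $S$ has a shape $L'\ge L$ coordinatewise, and $S^*\subseteq T$. By (16),
$$\sqrt{\lambda|L|}\lesssim\sqrt{|L|/|L'|}\int_{S^*}|g-u| .$$
A short child has at most half its parent's width, so its shape differs from that of each ancestor. Short children of the same shape are therefore disjoint, and their sets $S^*$ have bounded overlap. Since $\sum_{L'\ge L}\sqrt{|L|/|L'|}\lesssim1$, we obtain (17).

Now fix $j$. If $L_j=1$, apply (17) at the root. Otherwise, assign to each leaf of shape $L$ the first node $T$ on its branch with $h_j(T)\le L_j$. These nodes are disjoint and have $h_j(T)>L_j/2$. Each was created by splitting its parent $R$ along $j$. Apply (17) with $g-u=F_R$, followed by Lemma 9, Proposition 8(b,c) and (15):
$$N_L(T)\sqrt{\lambda|L|}\lesssim\big(\sqrt\lambda+\Gamma(R)\big)|T|^{1/2}\lesssim\Gamma_j(R)|T|^{1/2}\lesssim L_j^2\mu_j(T^*).$$
The set $T^*$ enlarges $T$ in direction $j$ only, by a bounded factor. On a line in that direction, the nodes $T$ cut out disjoint intervals of comparable lengths. The sets $T^*$ thus have bounded overlap, and $\sum_T\mu_j(T^*)\lesssim1$. ∎

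### B.4 Errors in the corners

**Lemma 12.** *Let $F\ge0$ be convex on $\mathbb R^d$, and suppose that $\int_SF\le b|S|^{1/2}$ for all slabs $S$ of $[-1,1]^d$. Put $M_j=(\partial_j^2F)((-2,2)^d)$ and $w(x)=\prod_j(1-x_j^2)$. Then, with a constant depending only on $d$,*
$$\max_{[-1,1]^d}F^{q^*}w\lesssim b^{4/d}\prod_{j=1}^d(M_j+b)^{1/d}.$$

*Proof.* We may assume that the maximum is positive. Let it be attained at $y$, which is then an interior point. After reflecting and permuting coordinates, the numbers $\delta_j=1-y_j$ satisfy $0<\delta_1\le\dots\le\delta_d\le1$. Put $H=F(y)$ and $m=\prod_j\delta_j\asymp w(y)$. We must prove
$$H^{d+4}m^d\lesssim b^4\prod_j(M_j+b).\tag{18}$$

Inside the cube we have
$$F(x)\le H\big(w(y)/w(x)\big)^{1/q^*},\tag{19}$$
with equality at $y$. A subgradient $\xi$ of $F$ at $y$ must therefore equal the gradient of the right side:
$$\xi_j=\frac{2y_j}{q^*(1+y_j)}\,\frac H{\delta_j}.$$
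Hence $0\le\xi_j\le H/\delta_j$, and $\xi_j\gtrsim H/\delta_j$ when $\delta_j\le1/2$. On all of $\mathbb R^d$,
$$F(x)\ge H+\xi\cdot(x-y).\tag{20}$$

*A lower bound for $b$.* By (20), $F\ge H$ on $\prod_j[y_j,1]$. This box has volume $m$ and lies in a slab of width $\delta_1$. Thus
$$b\gtrsim Hm\,\delta_1^{-1/2}.\tag{21}$$

*A lower bound for $M_j$.* Let $\delta_j\le1/2$, and let $c\le1/2$ be a small constant. Consider the lines in direction $j$ whose other coordinates satisfy
$$y_i-c\min\{1,\delta_i/\delta_j\}\le x_i\le y_i\qquad(i\ne j).$$
Let $\varphi$ be the restriction of $F$ to such a line. We have $1-x_i^2\ge\frac34(1-y_i^2)$, so (19) gives $\varphi(0)\lesssim H$. For small $c$, (20) gives $\varphi(2)\ge\xi_j-dcH/\delta_j\gtrsim H/\delta_j$. Since $\varphi(-1)\ge0$,
$$\varphi''((-1,2))\ge\frac{\varphi(2)-\varphi(0)}2-\big(\varphi(0)-\varphi(-1)\big)\gtrsim\frac H{\delta_j},$$
provided that $\delta_j\le\epsilon$ for a small constant $\epsilon=\epsilon(d)$. Integrating over the lines gives
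$$M_j\gtrsim H\delta_j^{-j}\prod_{i<j}\delta_i\qquad\text{whenever }\delta_j\le\epsilon .\tag{22}$$

*Combining the bounds.* Let $k$ be the number of indices with $\delta_j\le\epsilon$, so that $m\asymp\prod_{j\le k}\delta_j$. If $k=0$, then (21) gives $H\lesssim b$, which proves (18). If $k\ge1$, then (21) and (22) give
$$\begin{aligned}b^{4+d-k}\prod_{j\le k}M_j&\gtrsim H^{d+4}m^{4+d-k}\,\delta_1^{-(4+d-k)/2}\prod_{j\le k}\delta_j^{k-2j}\\&\asymp H^{d+4}m^d\,\delta_1^{-(d-k)/2}\prod_{j=2}^k\delta_j^{4-2j}.\end{aligned}$$
In the last expression every exponent of a $\delta_j$ is nonpositive. This proves (18). ∎

### B.5 Proof of Theorem 2

Put $e=|\hat f-f|$ and $h=\lambda^{1/(d+4)}$. Fix a shape $L$, let $U_L$ be the union of the leaves of that shape, and put $b=\sqrt{\lambda/|L|}$. Sums over $R$ run over these leaves. By Proposition 8(a) and Lemma 9,
$$e\lesssim F_R+b\ \text{ on }R,\qquad\int_Re\lesssim|R|\,b .\tag{23}$$

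Rescale $R$ to $[-1,1]^d$. By Lemma 9, $F_R$ satisfies the hypothesis of Lemma 12 with a constant multiple of $b$. The rescaled curvatures are $M_j(R)\lesssim L_j^2\mu_j(2R)/|R|$, where $2R$ is the concentric double of $R$. Writing $w_R$ for the rescaled weight, we get
$$e^{q^*}w_R\lesssim W_R:=b^{4/d}\prod_j\big(M_j(R)+b\big)^{1/d}\quad\text{on }R.\tag{24}$$

The boxes $2R$ have bounded overlap, so $\sum_R|R|M_j(R)\lesssim L_j^2$. By Lemma 11, also $\sum_R|R|\,b\lesssim L_j^2$. Hölder's inequality with $d$ factors now gives
$$\sum_R|R|W_R\lesssim b^{4/d}\prod_jL_j^{2/d}=(b^2|L|)^{2/d}=\lambda^{2/d}=h^{2q^*}.\tag{25}$$
This bound does not depend on the shape.

*The case $q=q^*$.* Remove from each leaf its boundary layer of relative width $n^{-2}$. The integral of $1/w_R$ over the rest is $\lesssim|R|\log^dn$. Every leaf has volume $\gtrsim\lambda\ge1/n$, so there are $\mathcal O(\log^dn)$ shapes. Also $e\lesssim1$ by Proposition 8(a). Hence (24) and (25) give
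$$\int e^{q^*}\lesssim h^{2q^*}\log^{2d}n+n^{-2}.$$
As $h^{2q^*}=\lambda^{2/d}\ge n^{-2}$, this is the second bound in (3).

*The case $q<q^*$.* Choose $q'$ with $q<q'<q^*$. Then $w^{-q'/q^*}$ is integrable. By (24), (25) and Jensen's inequality,
$$\int_{U_L}e^{q'}\lesssim\sum_R|R|W_R^{q'/q^*}\lesssim h^{2q'}.\tag{26}$$

To sum over the shapes, write $L_j=h2^{\alpha_j}$. By (23), Lemma 11 and $|U_L|\le1$,
$$\int_{U_L}e\lesssim\min\{\min_jL_j^2,\ b\}=h^2\min\big\{2^{2\min_j\alpha_j},\,2^{-\sum_j\alpha_j/2}\big\}\le h^2\,2^{-\|\alpha\|_\infty/(4d)}.$$
The last step holds because either $\min_j\alpha_j\le-\|\alpha\|_\infty/(2d)$ or $\sum_j\alpha_j\ge\|\alpha\|_\infty/2$.

Write $q=\theta+(1-\theta)q'$ with $0<\theta\le1$. Hölder's inequality and (26) give
$$\int_{U_L}e^q\lesssim h^{2q}\,2^{-\theta\|\alpha\|_\infty/(4d)}.$$
The vectors $\alpha$ lie in a translate of $\mathbb Z^d$, so the sum over all shapes is $\lesssim h^{2q}$. Finally, $e$ depends only on $x_J$, whose density is bounded. This proves (3). ∎

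## C Proofs of the remaining results

### C.1 Proof of Theorem 3

The partition depends only on $x_D$. It suffices to prove the bound with the other coordinates held fixed.

First let $d=1$, and put $\delta=c_0\lambda^{1/3}$. At the root $\Gamma\le\|g_0\|\lesssim c_0^{3/2}\sqrt\lambda$. For small $c_0$, Proposition 8(b) excludes a split, so $g_0$ is estimated by an affine function $u$. If $\sup|u|\ge a\delta/4$, the $L^q$ error on $[0,1/2]$ is $\gtrsim\delta$. Otherwise the error is at least $a\delta/4$ on $[1-\delta/2,1]$. In both cases the $L^q$ error is $\gtrsim\delta^{1+1/q}$.

Now let $d\ge2$. Put $\zeta=\sum_jx_j-d/2$ and $\eta=c\lambda^{1/(d+2)}$ for a small $c>0$.

*Every node has two sides of length at least $\eta$.* Let $h_{(1)}\ge h_{(2)}$ be the two longest sides of a box. The measures $\mu_j$ are all equal. They put mass $2a$ on each coordinate line at its intersection with $\{\zeta=0\}$. Hence $\mu_j(Q)\le2a|Q|/h_{(1)}(Q)$ for every box $Q$.

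If $S$ is created by a split along $j$, then (15) and Proposition 8(b) give
$$\lambda\lesssim|S|\,h_j(S)^4/h_{(1)}(S)^2 .$$
If $h_j(S)\le h_{(2)}(S)$, the right side is at most $h_{(2)}(S)^{d+2}$, so $h_{(2)}(S)\ge\eta$. Otherwise the split has not changed $h_{(2)}$. The claim follows by induction.

*The error near the kink.* Slice each leaf into planar rectangles parallel to its two longest sides. Consider the band $Z=\{|\zeta|\le\epsilon\eta\}$, which has volume $\asymp\epsilon\eta$. Call a rectangle *crossing* if $\zeta$ takes both values $\pm\epsilon\eta$ on its closure.

A rectangle that meets $Z$ without crossing meets it in a corner of area at most $2\epsilon^2\eta^2$. It also contains a square of area $\eta^2$ inside $\{|\zeta|\le3\eta\}$. Integrating over the slices, such rectangles cover a volume $\lesssim\epsilon^2\eta$ of $Z$. For a small constant $\epsilon$, the crossing rectangles therefore cover a volume $\gtrsim\eta$ of $Z$.

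Let $O$ be the intersection of $Z$ with a closed crossing rectangle. Shrink $O$ by the factor $1/2$ towards a point where $\zeta=\epsilon\eta$, and towards a point where $\zeta=-\epsilon\eta$. This gives two convex subsets on which $g_0=a\zeta$ and $g_0=-a\zeta$, respectively. On a planar convex set, the supremum and the mean of the absolute value of an affine function are comparable, with universal constants. So for every affine $u$,
$$2a\epsilon\eta\le\sup_O|a\zeta-u|+\sup_O|a\zeta+u|\lesssim\frac1{|O|}\int_O|g_0-u| .$$
Integrating over the slices gives $\int_Z|\hat f-f|\gtrsim\eta^2$. Since $|Z|\lesssim\eta$, Hölder's inequality yields $\|\hat f-f\|_q\gtrsim\eta^{1+1/q}$. ∎

### C.2 Proof of Theorem 5

Let $h(R)=\max_{j\le d}h_j(R)$. Taylor's theorem and (4) give $\sup_R|r_R|\lesssim h(R)^2$. For $j\le d$, the marginal $\bar r_j$ has second derivative in $[a,A]$ and is orthogonal to the affine functions. Its supremum and its mean absolute value are therefore both $\asymp h_j(R)^2$. With (6) we get, for slabs $S$ along $j$,
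$$\gamma_R(S)\lesssim|S|^{1/2}h_j(R)^2,\qquad\Gamma_j(R)\asymp|R|^{1/2}h_j(R)^2 .$$
By Proposition 8(b), at every split along $j$ both children $S$ satisfy
$$h_j(S)\asymp h_j(R),\qquad\sqrt{\lambda/|S|}\lesssim h_j(S)^2 .\tag{27}$$

It suffices to prove that
$$h(R)\lesssim h_j(R)\quad\text{whenever $R$ is split along }j.\tag{28}$$
Indeed, considering the last split in each direction, (27) and (28) show that all sides of a leaf $R$ are $\asymp h(R)$. Proposition 8(a) then gives $h(R)^{d+4}\lesssim\lambda$. Together with (27), it also gives
$$\sup_R|\hat f-f|\lesssim h(R)^2+\sqrt{\lambda/|R|}\lesssim h(R)^2\lesssim\lambda^{2/(d+4)}.$$
If the leaf is the root, we use $\lambda\le1$ in place of (27).

With boosting first, (28) follows from Proposition 8(c). For the original order we track the slopes $\hat\beta_j$ of the current fit. Let $\beta_j(Q)$ denote the slopes of $\ell_Q$.

*Accuracy of an update.* Suppose that a model on predictor $j$ has just been fitted in $R$, and let $\hat\sigma$ refer to the centered fit before this update. Let $Q$ be $R$ for a LIN model, and either child otherwise. We claim that
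$$h_j(Q)\,|\hat\beta_j-\beta_j(Q)|\le C_0\hat\sigma\sqrt{\lambda/|Q|},\tag{29}$$
where constants denoted by $C_0$ depend only on $s,\rho,B,\sigma$.

For LIN and PLIN, the update on $Q$ is an empirical projection of residuals bounded by $C_0\hat\sigma$. By (4) and (9), the new fit is bounded by $C_0\hat\sigma$ on $Q$. It has $\hat\pi(\mathrm{LIN}_j)=0$ on $Q$, so Lemma 7 gives (29). A selected PCON or BLIN fit differs from the PLIN fit with the same cut by at most $\sqrt{6\lambda}\,\hat\sigma$ in $\|\cdot\|_n$, by (11) and Pythagoras' theorem. So (4) and (9) give (29) for these models too.

Let $\Lambda=\max_{j\in J}h_j|\hat\beta_j|$ in the current node. By Lemma 7 and centering, $\hat\sigma\le C_0(1+\Lambda)$. By (29), an update replaces $\Lambda$ by at most $\max\{\Lambda,\ C_0+C_0\kappa^{-1/2}(1+\Lambda)\}$. As $\Lambda$ starts at zero, for large $\kappa$ it stays bounded. Hence $\hat\sigma\lesssim1$ throughout.

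*Proof of (28).* Put $\omega(R)=h(R)/h_j(R)$. At the first split along $j$ on a branch we have $\omega(R)=1$. At a later one, let $R_0$ be the previous node on the branch that was split along $j$.

The slope $\hat\beta_j$ was last updated on a box $Q$ with $R\subseteq Q\subseteq R_0$ and $h_j(Q)=h_j(R)$. By independence, $\beta_j(Q)$ and $\beta_j(R)$ are weighted averages of $\partial_jg$ over subsets of $R_0$. They thus differ by $\mathcal O(h(R_0))$. With (29) and $\pi(\mathrm{CON})\lesssim\sqrt\tau$, this gives
$$\pi(\mathrm{LIN}_j)\lesssim\sqrt\lambda+|R|^{1/2}h_j(R)\,h(R_0)$$
at the split of $R$. Substituting in (13) and using $\sqrt\lambda\lesssim\Gamma_j(R)$, we get $h(R)^2\lesssim h_j(R)h(R_0)$. By (27), $h_j(R)\asymp h_j(R_0)$, so $\omega(R)^2\le C\omega(R_0)$. By induction $\omega(R)\le\max\{1,C\}$. ∎

### C.3 Proof of Proposition 1

*The number of LIN fits.* Let $u$ be the empirical projection of the centered residuals in a node on the affine functions of $x_J$. By independence and (9), we can write $u=\sum_{j\in J}u_j$ with $u_j\in\mathrm{LIN}_j$ and $\sum_j\|u_j\|_n\lesssim\|u\|_n$. Hence
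$$\|u\|_n^2=\sum_jP_n((Y-\ell)u_j)\lesssim\|u\|_n\max_j\hat\pi(\mathrm{LIN}_j).$$
The best LIN fit thus reduces $\|u\|_n^2$ by a fixed fraction. This quantity is at most $B^2$, because the total RSS never increases. It is $\gtrsim\lambda$ whenever LIN is selected. So a node makes $\mathcal O(\log n)$ LIN fits.

*The depth.* Classify the splits on a branch by four data:

- the direction $j$;
- the end at which the short child lies;
- a power $w$ of two such that the short child has width in $(w/2,w]$;
- a power $l$ of $3/4$ such that the node has width in $(3l/4,l]$.

There are $\mathcal O(\log^2n)$ classes. We show that each contains $\mathcal O(\log n)$ splits.

Let $R_1\supset\dots\supset R_N$ form a class, with short children $S_k$ at the left end, say. For $k<N$ the branch enters the long child, so the left endpoint advances by more than $w/2$. Between $R_1$ and $R_N$, each endpoint moves by less than $l/4$. If $w\ge l/(8K)$, this gives $N\lesssim1$.

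Otherwise let $c$ be the midpoint of side $j$ of $R_1$. Its distance to both ends of every $R_k$ exceeds $l/8$. Put $\nu_k=\mu_j(R_k\cap\{x_j\le c\})$. By (15) and Proposition 8(b),
$$\lambda\lesssim\mu_j(S_k^*)\le\nu_k\lesssim1 .$$

Let $y$ be the pivot of $R_k$, and let $\varphi(x_j)$ be the integral of $F_{R_k}$ over the cross-section of $R_k$ at $x_j$. This function is convex and nonnegative, and we write $\varphi'$ for its right derivative. Integrating its tangents at $y$ and at $c$ gives
$$-\varphi'(y)\lesssim w^{-2}\int_{S_k}F_{R_k},\qquad\varphi'(c)\lesssim l^{-2}\int_{R_k}F_{R_k}.$$
By Lemma 9 both right sides are $\lesssim w^{-2}\Gamma(R_k)|S_k|^{1/2}$. By Proposition 8(c) and (15), this is $\lesssim\mu_j(S_k^*)$. Hence
$$\nu_k=\mu_j(S_k)+\varphi'(c)-\varphi'(y)\lesssim\mu_j(S_k^*).$$
Since $R_{k+2K}$ is disjoint from $S_k^*$, we get $\nu_{k+2K}\le(1-\epsilon)\nu_k$ for a constant $\epsilon>0$. Thus $N\lesssim\log n$, and the depth is $\mathcal O(\log^3n)$.

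The nodes at one depth contain at most $n$ cases in total, so they cost $\mathcal O(np\log n)$ operations. Summing over the depths and adding the presorting gives the stated running time. ∎
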